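# The Campbell–Shiller Approximation for Robust Epstein–Zin Preferences in Gaussian Factor Markets: Welfare Loss, Error Bounds, and a Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what a decision maker loses by following the Campbell–Shiller (log-linear) strategy. The setting is a finite-horizon robust Epstein–Zin problem with a constant interest rate and prices of risk that are affine in Ornstein–Uhlenbeck (O-U) factors. Risk aversion plus ambiguity aversion is assumed to exceed one. The reinsurance–investment–consumption model of Guo, Li and Zhou is the leading one-factor example.

The answer changes abruptly at unit elasticity of intertemporal substitution (EIS). Above one, the strategy delivers at least the approximate value. Below one, if the price of risk is random, its certainty equivalent is zero for every horizon and every linearization point. In the one-factor model with EIS below one and a constant linearization point, an explicit inequality decides whether the portfolio rule alone causes a total loss at long horizons.

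We then derive closed-form upper and lower bounds on the true value, valid whenever certain Riccati equations do not explode. We also modify the strategy so that the total loss disappears. For a fixed horizon and linearization points within $O(|1-\mathrm{EIS}|)$ of the discount rate, we compute the remaining second-order loss as the EIS tends to one, and give a corrected strategy with loss $O((1-\mathrm{EIS})^4)$.

**JEL Classification** G11 · G22 · C61

## 1. Introduction

The recursive utility of Duffie and Epstein [7] lets an investor or an insurer separate risk aversion from the EIS. With predictable returns, this flexibility comes at the cost of explicit solutions. Guo, Li and Zhou [11] study a robust insurer whose stock has an O-U drift. They solve the problem for unit EIS and for one other value of the EIS, which is fixed by the remaining parameters as in Kraft et al. [17]. For all other values they use the Campbell–Shiller approximation.

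This approximation goes back to Campbell and Shiller [4]. It became a standard tool of long-term portfolio choice through Campbell and Viceira [5] and Campbell et al. [2, 3], and it remains in use; see Kang et al. [13]. Its accuracy has mainly been assessed by comparing decision rules with exact or numerical solutions. Wachter [21] and the papers [11, 17] make such comparisons, and Pohl et al. [20] document large errors in long-run risk models. A separate literature characterizes the exact optimum through nonlinear equations or variational problems; see Kraft et al. [16], Xing [22], Matoussi and Xing [19], Feng et al. [8], and Bayraktar and Lawless [1].

However, closeness of two decision rules at typical states does not imply closeness of their utilities. To our knowledge, the following questions have remained open.

1. What utility does the Campbell–Shiller strategy deliver?
2. Can the error of the approximation be bounded without solving the exact problem?
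3. Is there an explicit strategy with a smaller, provable welfare loss?

We address them in Gaussian factor markets with a constant interest rate, when risk aversion plus ambiguity aversion exceeds one. The contributions are as follows.

First, we prove a dichotomy, for any number of factors. For EIS above one, the approximate value is a guaranteed lower bound on the utility of the strategy (Theorem 4.1). For EIS below one and a random price of risk, the log-linear consumption rule has certainty equivalent zero, whatever portfolio accompanies it (Theorem 4.2). This holds however close the EIS is to one and however short the horizon. It covers the parameters at which [11] finds the approximation numerically accurate.

Second, changing the consumption rule need not help. In the one-factor model with EIS below one and a constant linearization point, we characterize when the portfolio rule alone causes a total loss at long horizons. This happens exactly when the stationary hedging demand reinforces the myopic demand and reacts more strongly to the factor (Theorem 4.3). If this condition holds at unit EIS and the horizon is long, no affine portfolio rule is asymptotically optimal as the EIS increases to one (Theorem 4.4). The closest precedent is due to Guasoni and Robertson [9], who showed that long-run portfolios can fail at finite horizons under power utility of terminal wealth. Our threshold is a counterpart of theirs. Here the failure also affects the horizon-dependent rule, because wealth at intermediate dates matters.

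Third, we repair the method. Theorem 5.1 embeds the special solution of [11, 17] in a family of closed-form bounds. In the one-factor model, both bounds exist for every horizon on an explicit interval of EIS values. Bounds in a similar spirit were obtained for power utility by Guasoni and Wang [10], and ours use a power transformation as in Zariphopoulou [24]. Theorem 5.2 removes the total loss by damping consumption and hedging together. For fixed horizons and linearization points near the discount rate, Theorem 5.3 gives the exact second-order loss near unit EIS and a strategy with fourth-order loss. Formal expansions around logarithmic utility or unit EIS appear in Kogan and Uppal [15] and Hansen et al. [12]. Our negative results show that formal accuracy alone does not control welfare.

Section 2 gives the general framework and a verification theorem. Section 3 formulates the insurer's model and the approximation. Section 4 evaluates the Campbell–Shiller strategy, Section 5 corrects it, and Section 6 concludes. The proofs are in the Appendix.

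## 2. Assumptions and verification theorem

Fix $T<\infty$. Let $W$ be a multidimensional Brownian motion under $\mathbb P$, with its augmented natural filtration. An orthogonal projection $\Pi$ describes the tradable risks. The price of risk $\eta(m)$ is an affine function of $m\in\mathbb R^d$ with values in the range of $\Pi$.

A *strategy* is a progressively measurable pair $(\vartheta,\kappa)$ with $\int_0^T(|\vartheta_t|^2+\kappa_t)\,dt<\infty$ a.s. Here $\vartheta=\Pi\vartheta$ is the risk exposure per unit of wealth, and $\kappa>0$ is the consumption–wealth ratio. The factor and wealth satisfy

$$
dm_t=-Am_t\,dt+B\,dW_t,\qquad
\frac{dX_t}{X_t}=\big(r+\vartheta_t\cdot\eta(m_t)-\kappa_t\big)dt+\vartheta_t\cdot dW_t, \tag{2.1}
$$

where $A,B,r,m_0$ are constant. By homogeneity we take $X_0=1$.

**Assumption 2.1.** The discount rate $\delta>0$, the EIS $\varphi>0$, the risk aversion $0<\gamma\ne1$ and the ambiguity aversion $\Phi\ge0$ satisfy $R:=\gamma+\Phi>1$.

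This assumption is in force throughout. Put

$$
\varepsilon=1-\varphi,\qquad p=1-\frac1\varphi,\qquad \nu=1-\frac1R,\qquad \Gamma=(R-1)(I-\nu\Pi),
$$

$$
f(c,y)=\frac\delta p\big[(ce^{-y})^p-1\big].
$$

Note that $\nu I\le\Gamma\le(R-1)I$ and that $f$ decreases in $y$. At $\varphi=1$, the formulas of this section are read as limits.

Write continuation utility as $J=e^{(1-\gamma)Y}/(1-\gamma)$, with $dY=\mu\,dt+z\cdot dW$. The Epstein–Zin aggregator is $(1-\gamma)Jf(\kappa X,Y)$. Following Maenhout [18], a distortion $\xi$ adds the drift $-\xi$ to $W$ and is penalized at the rate $(1-\gamma)J|\xi|^2/(2\Phi)$. By Itô's formula, the worst distortion is $\xi=\Phi z$, and the robust utility recursion becomes

$$
\mu_t+f(\kappa_tX_t,Y_t)-\tfrac{R-1}2|z_t|^2=0,\qquad Y_T=\log X_T. \tag{2.2}
$$

This is the ordinary Epstein–Zin recursion with risk aversion $R$. Since we cannot assume in advance that it has a solution for a given strategy, we use one-sided solutions, in the spirit of Drapeau et al. [6].

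**Definition 2.1 (Certainty equivalent).** A *subsolution* is a real-valued Itô process $Y$ on $[0,T]$ for which the left side of the first equation in (2.2) is nonnegative. No terminal condition is imposed. With $\sup\emptyset=0$, set

$$
\mathrm{CE}(\vartheta,\kappa)=\sup\{e^{Y_0}:Y\text{ is a subsolution and }Y_T\le\log X_T\}.
$$

The *value* is $u^*=\sup_{\vartheta,\kappa}\log\mathrm{CE}(\vartheta,\kappa)$. The *loss* of a strategy is $u^*-\log\mathrm{CE}(\vartheta,\kappa)$.

This extends the usual definition of utility.

**Proposition 2.1.** *Let $\varphi\neq1$. If $Y^*$ solves (2.2) and $e^{(1-R)Y^*}$ is of class (D), then $\mathrm{CE}(\vartheta,\kappa)=e^{Y_0^*}$.*

**Remark 2.1.** We scale the penalty by the continuation utility of the strategy being evaluated. In [11] it is scaled by the value function. Both conventions give the same Bellman–Isaacs equation. See also Remark 4.1.

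For $v\in C^{1,2}([0,T]\times\mathbb R^d)$, let

$$
z^v=B^\top\nabla v,\qquad \mathcal Lv=v_t-Am\cdot\nabla v+\tfrac12\operatorname{tr}(BB^\top D^2v).
$$

The residual of $v$ under $(\vartheta,\kappa)$ is

$$
\mathcal N^{\vartheta,\kappa}[v]=\mathcal Lv+r+\vartheta\cdot\eta-\tfrac12|\vartheta|^2-\tfrac{R-1}2|\vartheta+z^v|^2+f(\kappa,v)-\kappa .
$$

It is maximized by the *strategy generated by $v$*,

$$
\vartheta^v=\eta/R-\nu\Pi z^v,\qquad \kappa^v=\delta^\varphi e^{\varepsilon v}. \tag{2.3}
$$

The two terms of $\vartheta^v$ are the myopic and hedging demands. The maximum is

$$
\mathcal N[v]=\mathcal Lv+H(m,z^v)+F(v),
$$

where

$$
H(m,z)=r+\frac{|\eta|^2}{2R}-\nu\eta\cdot z-\tfrac12z^\top\Gamma z,\qquad
F(v)=\frac{\varphi\delta-\kappa^v}{\varepsilon}.
$$

More precisely, with $x=\log(\kappa/\kappa^v)$,

$$
\mathcal N[v]-\mathcal N^{\vartheta,\kappa}[v]
=\frac R2|\vartheta-\vartheta^v|^2+\kappa^v\Big(e^x-1-\frac{e^{px}-1}p\Big), \tag{2.4}
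$$

and both terms on the right are nonnegative.

Call $v$ *regular* if $|\nabla v|\le C(1+|m|)$. A *feedback strategy* is given by continuous functions of $(t,m)$ with $|\vartheta|\le C(1+|m|)$. For such $v$ and $\vartheta$, there is an equivalent probability $\mathbb Q^{v,\vartheta}$ under which

$$
W+(R-1)\int_0^\cdot(\vartheta+z^v)\,dt
$$

is a Brownian motion. Indeed, the Girsanov kernel is bounded by $C(1+\sup_{s\le t}|W_s|)$, so its stochastic exponential is a martingale [14, Corollary 3.5.16]. We write $\mathbb E^{v,\vartheta}$ for the expectation, and $\mathbb Q^v,\mathbb E^v$ when $\vartheta=\vartheta^v$.

**Theorem 2.2 (Verification theorem).** *Let $v$ be regular and let $(\vartheta,\kappa)$ be a feedback strategy.*

*(a) If $v(T,\cdot)\ge0$, then $u^*\le v(0,m_0)+\mathbb E^v\int_0^T\mathcal N[v]^+dt$.*

*(b) If $v(T,\cdot)\ge0$, then $\log\mathrm{CE}(\vartheta,\kappa)\le v(0,m_0)+\mathbb E^{v,\vartheta}\int_0^T\mathcal N^{\vartheta,\kappa}[v]^+dt$.*

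*(c) If $v(T,\cdot)\le0$, then*

$$
\log\mathrm{CE}(\vartheta,\kappa)\ge v(0,m_0)-\frac1{R-1}\log\mathbb E^{v,\vartheta}\exp\Big((R-1)\int_0^T\mathcal N^{\vartheta,\kappa}[v]^-dt\Big).
$$

The residuals are evaluated along $(t,m_t)$. Part (a) imposes no moment condition on competing strategies.

## 3. Model formulation and the Campbell–Shiller approximation

### 3.1. The insurer's model

In [11], claims arrive with intensity $\lambda$ and have first two moments $\mu_1,\mu_2$. The insurer retains a proportion $q$ of each claim and pays the reinsurance loading $\theta_1>0$. It invests the amount $\pi$ in a stock with volatility $\sigma$ and Sharpe ratio $\bar\eta+m_t$. After the diffusion approximation, its total wealth satisfies (2.1) with $d=1$ and

$$
A=\alpha,\qquad B=\beta\big(\rho,\sqrt{1-\rho^2},0\big),\qquad \Pi=\operatorname{diag}(1,0,1),
$$

$$
\eta(m)=\big(\bar\eta+m,\ 0,\ \theta_1\mu_1\sqrt{\lambda/\mu_2}\big),\qquad
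\vartheta=\big(\sigma\pi,\ 0,\ \sqrt{\lambda\mu_2}\,q\big)/X.
$$

Here $\alpha,\beta>0$ and $|\rho|\le1$. We call this *the insurer's model*. Deleting the third coordinate gives the market of [2].

All strategies generated through (2.3) have $q/X=\theta_1\mu_1/(R\mu_2)>0$. Our results are therefore unchanged if the constraint $q\ge0$ is imposed.

Set $\Gamma_0=(R-1)(1-\nu\rho^2)$. The non-unit EIS solved in [11] is $\varphi=1-\Gamma_0$.

### 3.2. The approximation

Return to the general market and let $\varphi\ne1$. A *linearization point* is a continuous function $w:[0,T]\to(0,\infty)$; it is usually taken to be constant. The approximation replaces $\kappa^v$ in $F$ by $w(1+\log(\kappa^v/w))$. Thus $F$ becomes

$$
F^w(t,v)=F(v)+\mathcal E[v],\qquad
\mathcal E[v]=\frac w\varepsilon\big(e^\ell-1-\ell\big),\qquad \ell=\log\frac{\kappa^v}{w}. \tag{3.1}
$$

The function $F^w$ is affine in $v$ with slope $-w$. Put $\mathcal N^w=\mathcal N+\mathcal E$, and let $\Lambda_0$ solve

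$$
\Lambda_0'+r+F^w(t,\Lambda_0)=0,\qquad\Lambda_0(T)=0.
$$

**Proposition 3.1.** *The equation $\mathcal N^w[v]=0$, $v(T,\cdot)=0$, has a unique solution $u^{\rm CS}$ that is quadratic in $m$. It is convex in $m$, and $u^{\rm CS}\ge\Lambda_0$.*

The *Campbell–Shiller strategy* $(\vartheta^{\rm CS},\kappa^{\rm CS})$ is the strategy generated by $u^{\rm CS}$. We write $z^{\rm CS}=B^\top\nabla u^{\rm CS}$. In the notation of [11], $u^{\rm CS}=\frac k{1-\gamma}\log g^{\rm CS}$.

At $\varphi=1$, the function $F(v)=\delta(\log\delta-1-v)$ is already affine. Let $u_0$ be the corresponding quadratic solution. By Theorem 2.2, it generates an optimal strategy for $\varphi=1$.

## 4. Welfare of the Campbell–Shiller strategy

### 4.1. The sign of the error and the case EIS > 1

**Theorem 4.1.** *Let $w$ be any linearization point.*

*(i) If $\varphi>1$, then*

$$
u^{\rm CS}(0,m_0)\le\log\mathrm{CE}(\vartheta^{\rm CS},\kappa^{\rm CS})\le u^*
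\le u^{\rm CS}(0,m_0)+\mathbb E^{u^{\rm CS}}\!\int_0^T\big|\mathcal E[u^{\rm CS}]\big|\,dt<\infty .
$$

*(ii) If $\varphi<1$, then $-\infty<u^*\le u^{\rm CS}(0,m_0)$.*

In both cases $\kappa^{\rm CS}(0,m_0)\ge\delta^\varphi e^{\varepsilon u^*}$. The approximation thus never understates the consumption ratio that the first-order condition assigns to the true value.

### 4.2. The case EIS < 1

**Theorem 4.2 (Failure of the consumption rule).** *Let $\varphi<1$. Suppose that $\kappa_t=\exp\Upsilon(t,m_t)$, where $\Upsilon$ is continuous and convex in $m$, and that $\kappa_{t_0}$ is not a.s. constant for some $t_0\in(0,T)$. Then no strategy $(\vartheta,\kappa)$ admits a subsolution.*

*In particular, if $\eta(m_T)$ is not a.s. constant, then*

$$
\mathrm{CE}(\vartheta,\kappa^{\rm CS})=0\qquad\text{for every }\vartheta\text{ and every linearization point }w.
$$

The last hypothesis always holds in the insurer's model.

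We next keep the portfolio rule and allow arbitrary consumption and reinsurance. Consider the insurer's model with constant $w$. The Hessian of $u^{\rm CS}$ is $P(t)/(R-1)$, where

$$
-P'=\mathcal R(P):=\nu(1-\beta\rho P)^2-\beta^2P^2-(2\alpha+w)P,\qquad P(T)=0. \tag{4.1}
$$

The stock exposure $\vartheta_1^{\rm CS}$ is affine in $m$, with slope $a^{\rm CS}(t)=(1-\beta\rho P(t))/R$.

The quadratic $\mathcal R$ is strictly concave and $\mathcal R(0)>0$, so it has a unique positive root $P_\infty$. The stationary, or infinite-horizon, rule has slope $a_\infty=(1-\beta\rho P_\infty)/R$. Its hedging slope $a_\infty-1/R$ exceeds the myopic slope $1/R$ exactly when $\rho<0$ and $\mathcal R(1/(\beta|\rho|))>0$. Equivalently,

$$
\rho<0\qquad\text{and}\qquad 4\Big(1-\frac1R\Big)>\frac1{\rho^2}+\frac{2\alpha+w}{\beta|\rho|}. \tag{4.2}
$$

Define

$$
b_*=-\alpha-(R-1)\beta\rho\,a_\infty,\qquad c_*=(R-1)a_\infty(Ra_\infty-2).
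$$

**Theorem 4.3 (Failure of the portfolio rule).** *Consider the insurer's model with $\varphi<1$ and constant $w$.*

*(i) If (4.2) fails, then $\mathrm{CE}(\vartheta^{\rm CS},\kappa)>0$ for every $T$ and every constant $\kappa>0$.*

*(ii) If (4.2) holds, there is $T_0=T_0(R,\alpha,\beta,\rho,w)<\infty$ such that, for $T>T_0$, every strategy with $\vartheta_1=\vartheta_1^{\rm CS}$ has certainty equivalent zero.*

*(iii) If (4.2) holds, then $b_*>\beta\sqrt{c_*}>0$. Put*

$$
D=\sqrt{b_*^2-\beta^2c_*},\qquad T_c=\frac1{2D}\log\frac{b_*+D}{b_*-D}.
$$

*Let $\vartheta_1=a_\infty m+\mathrm{const}$. If $T>T_c$, no strategy with this stock exposure admits a subsolution. If $T<T_c$, the certainty equivalent is positive whenever $\vartheta_3$ and $\kappa$ are constant.*

Under (4.2), choosing other coefficients for the linear rule does not restore asymptotic optimality.

**Theorem 4.4 (Failure of all affine rules).** *Consider the insurer's model. Suppose that (4.2) holds with $w=\delta$, and fix $T>T_0(R,\alpha,\beta,\rho,\delta)$. There are $c_0>0$ and $\varphi_0<1$ such that, for $\varphi\in(\varphi_0,1)$, every strategy with*

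$$
\vartheta_{1,t}=a(t)m_t+\bar a(t),\qquad a,\bar a\text{ deterministic, bounded and measurable},
$$

*has loss at least $c_0$. At $\varphi=1$, a strategy of this form is optimal.*

**Remark 4.1.** Theorem 4.2 and the case $T>T_c$ of Theorem 4.3(iii) use no terminal condition. They therefore also exclude real-valued solutions $Y$ on an infinite horizon, under any transversality condition.

If $\gamma>1$, the first assertion of Theorem 4.2 can be applied to $\kappa^{\rm CS}$ with utility evaluated at $\Phi=0$. That failure then occurs already under the reference measure, so it does not depend on how the ambiguity penalty is scaled.

### 4.3. Numerical illustration

The comparison in [11, Section 5] uses $\gamma=1.3$, $\Phi=0$ and $\rho=-0.5$, so that $\varphi=1-\Gamma_0\approx0.717$. Condition (4.2) fails, and the portfolio rule alone causes no total loss. By Theorem 4.2, the full strategy nevertheless has certainty equivalent zero.

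For a persistent predictor that is strongly correlated with returns, take the illustrative annual values $\alpha=0.18$, $\beta=0.29$, $\rho=-0.96$ and $w=0.06$. Then (4.2) holds for all $R\ge2.85$, and Theorem 4.3(iii) gives the following values.

| $R$ | Hedging slope / myopic slope | $T_c$ (years) |
|---|---|---|
| 4 | 1.48 | 3.38 |
| 5 | 1.84 | 2.39 |
| 10 | 3.13 | 1.21 |

Both failures come from rare, large excursions of the factor. This is why comparisons of decision rules at typical states do not reveal them.

## 5. A corrected approximation under EIS ≠ 1

### 5.1. Closed-form bounds

In the general market, choose $\Gamma_-,\Gamma_+\in[\nu,R-1]$ with

$$
\Gamma_-BB^\top\le B\Gamma B^\top\le\Gamma_+BB^\top .
$$

In the insurer's model we may take $\Gamma_-=\Gamma_+=\Gamma_0$.

For $g\ne0$ and $s\le T$, let $Q=Q(t,m;s)$ be the solution, quadratic in $m$, of

$$
\mathcal M_g[Q]:=\mathcal LQ+H(m,z^Q)+\tfrac12(z^Q-z^{\rm CS})^\top(\Gamma-gI)(z^Q-z^{\rm CS})=0,\qquad Q(s,\cdot\,;s)=0. \tag{5.1}
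$$

This is a Riccati system for the coefficients of $Q$. Suppose that it has a solution for all $0\le t\le s\le T$. With $k=g/\varepsilon$ and $\Theta(t,s)=\int_t^s(k\varphi\delta+(1-k)w(u))\,du$, we then define

$$
U_g(t,m)=-\frac1g\log\Big\{\int_t^Tw(s)^{1-k}\delta^{k\varphi}e^{-\Theta(t,s)-gQ(t,m;s)}ds+e^{-\Theta(t,T)-gQ(t,m;T)}\Big\}. \tag{5.2}
$$

This is a closed form in the sense of [11]: it requires only Riccati equations and time integrals.

**Theorem 5.1.** *Let $\varphi\ne1$ and let $w$ be any linearization point.*

*(i) $U_g$ is defined whenever $0<g\le\Gamma_-$.*

*(ii) If $U_g$ is defined and $g\le\min(\varepsilon,\Gamma_-)$, then $u^*\le U_g(0,m_0)$.*

*(iii) If $U_g$ is defined and $g\ge\max(\varepsilon,\Gamma_+)$, then $\log\mathrm{CE}(\vartheta^{U_g},\kappa^{U_g})\ge U_g(0,m_0)$.*

*In particular, in the insurer's model with $1-\Gamma_0\le\varphi<1$, for every horizon,*

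$$
U_{\Gamma_0}(0,m_0)\le\log\mathrm{CE}\big(\vartheta^{U_{\Gamma_0}},\kappa^{U_{\Gamma_0}}\big)\le u^*\le U_\varepsilon(0,m_0). \tag{5.3}
$$

**Remark 5.1.** The range in (5.3) contains $1/R\le\varphi<1$. At $\varphi=1-\Gamma_0$ the bounds coincide, $w$ drops out, and (5.2) becomes the special solution of [11].

### 5.2. A guarded strategy and the rates of convergence

Theorem 4.4 shows that a general repair must make the portfolio nonlinear in the factor. For $\varphi<1$ and $K\ge0$, put

$$
\Lambda(t)=\Lambda_0(t)+Ke^{\int_0^tw(s)ds},\qquad
S=\frac1{1+e^{\nu(u^{\rm CS}-\Lambda)}},\qquad
\tilde u=u^{\rm CS}+\frac1\nu\log S .
$$

Thus $\tilde u=-\nu^{-1}\log(e^{-\nu u^{\rm CS}}+e^{-\nu\Lambda})$ is a smoothed minimum of $u^{\rm CS}$ and the ceiling $\Lambda$. The *guarded strategy* is the one generated by $\tilde u$:

$$
\tilde\vartheta=\eta/R-\nu S\,\Pi z^{\rm CS},\qquad \tilde\kappa=S^{\varepsilon/\nu}\kappa^{\rm CS}. \tag{5.4}
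$$

The same logistic weight caps consumption and switches off the hedge in extreme states.

**Theorem 5.2.** *For every $\varphi<1$, every linearization point and every $K\ge0$,*

$$
\log\mathrm{CE}(\tilde\vartheta,\tilde\kappa)\ge\tilde u(0,m_0)-\frac1{R-1}\log\mathbb E^{\tilde u}\exp\Big((R-1)\int_0^T\mathcal E[\tilde u]\,dt\Big)>-\infty .
$$

We now let $\varepsilon\to0$, keeping $T$, $m_0$ and all other parameters fixed. Write

$$
w(t)=\delta e^{\varepsilon\omega(t)},\qquad\omega\in C[0,T].
$$

For $\varepsilon>0$, use (5.4) with $K=\varepsilon^{-1/2}$. For $\varepsilon<0$ no guard is needed, and we set $(\tilde u,\tilde\vartheta,\tilde\kappa)=(u^{\rm CS},\vartheta^{\rm CS},\kappa^{\rm CS})$.

The *corrected strategy* follows $U_\varepsilon$ as long as this keeps it near $(\tilde\vartheta,\tilde\kappa)$. With $\operatorname{clip}(y)=y/\max(1,|y|)$, it is given by

$$
\hat\vartheta=\tilde\vartheta+\operatorname{clip}(\vartheta^{U_\varepsilon}-\tilde\vartheta),\qquad
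\log\hat\kappa=\log\tilde\kappa+\operatorname{clip}\big(\log(\kappa^{U_\varepsilon}/\tilde\kappa)\big).
$$

The factor is Gaussian under $\mathbb Q^{u_0}$. Hence the operator

$$
\mathcal Gv(t,m)=\mathbb E^{u_0}_{t,m}\int_t^Te^{-\delta(s-t)}v(s,m_s)\,ds
$$

maps polynomials in $m$ to polynomials in $m$. Define

$$
\varrho=\frac\delta2\,\mathcal G\big[(u_0-\log\delta-\omega)^2\big],\qquad
\psi=\frac{R\nu^2}2\,\mathcal G\big[|\Pi z^\varrho|^2\big].
$$

**Theorem 5.3.** *The function $U_\varepsilon$ is defined for small $|\varepsilon|>0$. As $\varepsilon\to0$, the following hold uniformly for $\omega$ in bounded subsets of $C[0,T]$.*

*(i) $u^{\rm CS}(0,m_0)-u^*=\varepsilon\varrho(0,m_0)+O(\varepsilon^2)$, while $U_\varepsilon(0,m_0)-u^*=O(\varepsilon^2)$.*

*(ii) The loss of $(\tilde\vartheta,\tilde\kappa)$ is $\varepsilon^2\psi(0,m_0)+O(|\varepsilon|^3)$.*

*(iii) The loss of $(\hat\vartheta,\hat\kappa)$ is $O(\varepsilon^4)$.*

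*In the insurer's model with $\rho\neq0$, we have $\inf_\omega\psi(0,m_0)>0$. Thus no bounded choice of $\omega$ improves the order in (ii).*

## 6. Conclusion

In Gaussian factor markets with a constant interest rate, a random price of risk and $\gamma+\Phi>1$, the Campbell–Shiller strategy has a welfare guarantee above unit EIS and certainty equivalent zero below it. The log-linear solution remains useful in both cases. It supplies the bounds (5.2) wherever they are defined, and it leads to a strategy with fourth-order loss near unit EIS. We have not treated $\gamma+\Phi\le1$, and the constants in Theorem 5.3 depend on the horizon and the initial state.

## Appendix

We use one elementary fact repeatedly. Let $W'$ be a Brownian motion, $\tau\in[t,T]$ a stopping time, $c>0$, and $\int_0^T|\zeta|^2ds<\infty$ a.s. Then

$$
\mathbb E\Big[\int_t^\tau\zeta\cdot dW'-c\int_t^\tau|\zeta|^2ds\ \Big|\ \mathcal F_t\Big]\le0. \tag{A.1}
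$$

Indeed, if $\Xi$ is the random variable in brackets, then $e^{2c\Xi}$ is a stochastic exponential. Its conditional mean is at most one, so $\Xi^+$ is integrable and Jensen's inequality applies.

### Proof of Proposition 2.1

Let $Y$ be a subsolution with $Y_T\le\log X_T$. We must show that $Y_0\le Y_0^*$. Put $\theta=(1-R)/p$ and $Z_t=e^{(1-R)Y_t-\delta\theta t}$, and define $Z^*$ in the same way. By Itô's formula, the drift of $Z$ is at most

$$
-\theta\delta e^{-\delta t}(\kappa_tX_t)^pZ_t^{1-1/\theta},
$$

with equality for $Z^*$. Also $Z_T\ge Z_T^*$.

Suppose that $Z_0^*>Z_0$, and let $\tau\le T$ be the first time at which the two processes meet.

If $\theta\le1$, the map $x\mapsto\theta x^{1-1/\theta}$ is nonincreasing. Hence $\Psi=Z^*-Z$ has nonnegative drift before $\tau$.

If $\theta>1$, take $\Psi=((Z^*)^{1/\theta}-Z^{1/\theta})^\theta$. On $\{x>y>0\}$, the function $(x^{1/\theta}-y^{1/\theta})^\theta$ is convex and decreasing in $y$. The displayed drifts cancel in Itô's formula, so $\Psi$ again has nonnegative drift.

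In both cases $0\le\Psi\le Z^*$ on $[0,\tau]$, and $\Psi_\tau=0$. Localization and the class (D) property give $\Psi_0\le0$, a contradiction. ∎

### Proof of Theorem 2.2

**Step 1: The basic inequality.** For any strategy and any Itô process $Y$, put

$$
\Delta_t=Y_t-\log X_t-v(t,m_t),\qquad\zeta=z-\vartheta-z^v .
$$

The volatility of $\Delta$ is $\zeta$. By Itô's formula, $Y$ is a subsolution if and only if the $\mathbb P$-drift of $\Delta$ is at least

$$
-\mathcal N^{\vartheta,\kappa}[v]+f(\kappa,v)-f(\kappa,v+\Delta)+(R-1)(\vartheta+z^v)\cdot\zeta+\tfrac{R-1}2|\zeta|^2. \tag{A.2}
$$

Let $\chi=\vartheta-\vartheta^v$. The expression

$$
\tfrac R2|\chi|^2+(R-1)\chi\cdot\zeta+\tfrac{R-1}2|\zeta|^2=\tfrac12|\chi|^2+\tfrac{R-1}2|\chi+\zeta|^2
$$

dominates both $\frac12|\chi|^2$ and $\frac\nu2|\zeta|^2$. By (2.4), for a subsolution the $\mathbb Q^v$-drift of $\Delta$ is therefore at least

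$$
-\mathcal N[v]+f(\kappa,v)-f(\kappa,v+\Delta)+\tfrac14|\vartheta-\vartheta^v|^2+\tfrac\nu4|\zeta|^2. \tag{A.3}
$$

**Step 2: Upper bounds.** Let $Y$ be a subsolution with $Y_T\le\log X_T$. We may assume that $\Delta_0>0$. Since $\Delta_T\le0$, the first zero $\tau$ of $\Delta$ satisfies $\tau\le T$. Before $\tau$, the difference of the $f$-terms is nonnegative. Hence

$$
\Delta_0\le\int_0^T\mathcal N[v]^+dt-\int_0^\tau\zeta\cdot dW^v-\frac\nu4\int_0^\tau|\zeta|^2dt,
$$

where $W^v$ is the $\mathbb Q^v$-Brownian motion. Now (A.1) proves (a). Part (b) follows in the same way from (A.2) under $\mathbb Q^{v,\vartheta}$, which removes the term linear in $\zeta$.

**Step 3: Lower bound.** We may assume that the expectation in (c) is finite. Put $n_t=\mathcal N^{\vartheta,\kappa}[v]^-(t,m_t)$ and

$$
M_t=\mathbb E^{v,\vartheta}\Big[e^{(R-1)\int_0^Tn_sds}\,\Big|\,\mathcal F_t\Big],\qquad
\Delta_t=\int_0^tn_sds-\frac{\log M_t}{R-1}.
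$$

Then $\Delta\le0$ and $\Delta_T=0$. Martingale representation is preserved by an equivalent change of measure, so $dM/M=-(R-1)\zeta\cdot dW^{v,\vartheta}$ for some $\zeta$.

The $\mathbb Q^{v,\vartheta}$-drift of $\Delta$ is $n+\frac{R-1}2|\zeta|^2$. Since $\Delta\le0$, the difference of the $f$-terms is nonpositive, and (A.2) is satisfied. Thus $Y=\log X+v+\Delta$ is a subsolution with $Y_T\le\log X_T$. This proves (c). ∎

### Proof of Proposition 3.1

We use the following fact from linear-quadratic control [23, Chapter 6]. A matrix Riccati equation

$$
-G'=C_0+M^\top G+GM-GC_1G,\qquad G(T)=0,
$$

with continuous coefficients and $C_0,C_1\ge0$, has a unique solution on $[0,T]$, and this solution is positive semidefinite.

Let $\eta'$ be the linear part of $\eta$, and put $\tilde A=A+\nu B\eta'$. The Hessian $G$ of a quadratic solution must satisfy

$$
-G'=\tfrac1R\eta'^\top\eta'-\tilde A^\top G-G\tilde A-wG-GB\Gamma B^\top G,\qquad G(T)=0. \tag{A.4}
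$$

This has the stated form. The remaining coefficients solve linear equations.

Finally, $v=u^{\rm CS}-\Lambda_0$ vanishes at $T$ and satisfies

$$
\mathcal Lv-(\nu\eta+\Gamma z^{\rm CS})\cdot z^v-wv+\frac{|\eta|^2}{2R}+\tfrac12(z^{\rm CS})^\top\Gamma z^{\rm CS}=0 .
$$

The drift is affine and $v$ is quadratic, so the Feynman–Kac formula applies. It gives $v\ge0$. ∎

### Proof of Theorem 4.1

We have $\mathcal N[u^{\rm CS}]=-\mathcal E[u^{\rm CS}]$. This is nonnegative for $\varphi>1$ and nonpositive for $\varphi<1$. The inequalities involving $u^{\rm CS}$ follow from Theorem 2.2(a) and (c).

If $\varphi>1$, then $\kappa^{\rm CS}$ is bounded because $u^{\rm CS}\ge\Lambda_0$. Hence $\mathcal E[u^{\rm CS}]$ has quadratic growth, and the expectation in (i) is finite. Finally, $u^*>-\infty$ follows from Theorem 2.2(c) with $v=0$, $\vartheta=0$ and $\kappa=1$. ∎

### Proof of Theorem 4.2

Steps 1–3 apply to every strategy that admits a subsolution $Y$ when $\varphi<1$.

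**Step 1: A bound that is independent of the terminal value.** On $[0,T)$, let

$$
b(t,m)=\frac1{T-t}+1+|m|^2,\qquad v=\frac1\varepsilon\log(C_1b).
$$

The first two space derivatives of $v$ are bounded, and $v_t\le b/\varepsilon$. Thus $\mathcal N[v]\le Cb-\delta^\varphi C_1b/\varepsilon$, with $C$ independent of $C_1$. Choose $C_1$ so large that $\mathcal N[v]\le0$.

The process $\Delta=Y-\log X-v$ tends to $-\infty$ at $T$. Fix $t<T$. On $\{\Delta_t>0\}$, it therefore reaches zero at a first time $\tau<T$. Integrating (A.3) over $[t,\tau]$ and using (A.1) gives $\Delta_t\le0$ on that event, which is thus null. Consequently

$$
Y_t\le\log X_t+\varepsilon^{-1}\log\big(C_1b(t,m_t)\big).
$$

**Step 2: A moment condition.** Since $p<0$, we have $f\le\delta/|p|$. Hence $\exp\{(1-R)(Y_t+\delta t/|p|)\}$ is a positive local supermartingale and has finite mean. By Step 1,

$$
\mathbb E\big[X_t^{1-R}(1+|m_t|^2)^{-(R-1)/\varepsilon}\big]<\infty\qquad\text{for all }t<T. \tag{A.5}
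$$

**Step 3: Shifting the Brownian motion.** Fix $t<T$ and a bounded deterministic function $h$ on $[0,t]$. Let

$$
x'=-Ax+Bh,\qquad x_0=0 .
$$

Let $\mathbb P^n$ be the Girsanov measure under which $W^n=W-n\int_0^\cdot h\,ds$ is a Brownian motion. Under $\mathbb P^n$, the process $m-nx$ has the original law of $m$. The relative entropy of $\mathbb P^n$ is $\frac{n^2}2\int_0^t|h|^2ds$.

Apply the entropy inequality

$$
\mathbb E^n\Xi\le\log\mathbb Ee^\Xi+\frac{n^2}2\int_0^t|h|^2ds
$$

to the logarithm of the random variable in (A.5). As $n\to\infty$, this yields

$$
\mathbb E^n\log X_t\ge-\frac{n^2}{2(R-1)}\int_0^t|h|^2ds-O(\log n). \tag{A.6}
$$

On the other hand,

$$
\log X_t=\int_0^t\big(r+\vartheta\cdot(\eta+nh)-\tfrac12|\vartheta|^2-\kappa\big)ds+\int_0^t\vartheta\cdot dW^n. \tag{A.7}
$$

Use $\vartheta\cdot y-\frac14|\vartheta|^2\le|y|^2$ and (A.1) to obtain $\mathbb E^n\log X_t\le O(n^2)-\mathbb E^n\int_0^t\kappa_sds$. Together with (A.6), this gives

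$$
\mathbb E^n\int_0^t\kappa_s\,ds=O(n^2). \tag{A.8}
$$

**Step 4: Log-convex rules violate (A.8).** Let $\bar m_s$ and $\Sigma_s$ be the mean and covariance of $m_s$ under $\mathbb P$. The convex function $\Upsilon(t_0,\cdot)$ is not constant on $\bar m_{t_0}+\operatorname{range}\Sigma_{t_0}$. Hence there is $y$ with

$$
\Upsilon(t_0,\bar m_{t_0}+\Sigma_{t_0}y)>\Upsilon(t_0,\bar m_{t_0}).
$$

Take $t=t_0$ and $h_s=B^\top e^{-A^\top(t_0-s)}y$, so that $x_{t_0}=\Sigma_{t_0}y$. By continuity, $\Upsilon(s,\bar m_s+x_s)-\Upsilon(s,\bar m_s)\ge c>0$ on an interval ending at $t_0$. On that interval, Jensen's inequality and convexity give, for $n\ge1$,

$$
\mathbb E^n\kappa_s\ge e^{\Upsilon(s,\bar m_s+nx_s)}\ge e^{\Upsilon(s,\bar m_s)+cn}.
$$

This contradicts (A.8).

**Step 5: The Campbell–Shiller rule.** The function $\log\kappa^{\rm CS}=\varphi\log\delta+\varepsilon u^{\rm CS}$ is convex in $m$. By (A.4), as $t\uparrow T$,

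$$
\operatorname{tr}(G(t)\Sigma_t)=\frac{T-t}R\big(\operatorname{tr}(\eta'\Sigma_T\eta'^\top)+o(1)\big).
$$

If $\eta(m_T)$ is random, this is positive for $t$ near $T$. Then $u^{\rm CS}(t,\cdot)$ is not constant on the support of $m_t$, and the first assertion applies. ∎

### Proof of Theorem 4.3

By (4.1), $0\le P(t)<P_\infty$. Moreover $P\to P_\infty$ uniformly on each fixed interval $[0,t]$ as $T\to\infty$.

**Step 1: Proof of (i).** If $\rho>0$, then $\mathcal R(1/(\beta\rho))<0$, so $0<Ra^{\rm CS}\le1$. If $\rho\le0$ and (4.2) fails, then $1\le Ra^{\rm CS}<2$. In either case the coefficient of $m^2$ in $\mathcal N^{\vartheta^{\rm CS},\kappa}[0]$, namely $a^{\rm CS}(1-Ra^{\rm CS}/2)$, has a positive minimum on $[0,T]$. The residual is thus bounded below, and Theorem 2.2(c) applies.

**Step 2: A necessary condition for affine rules.** Suppose that a strategy with $\vartheta_1=a(s)m+\bar a(s)$ admits a subsolution, where $a,\bar a$ are bounded and deterministic. Take $h$ with $h_3=0$ in (A.7). By (A.1), the reinsurance terms contribute at most a constant to the expectation. Since $\kappa>0$,

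$$
\mathbb E^n\log X_t\le n^2\int_0^t\big(ax(x+h_1)-\tfrac12a^2x^2\big)ds+O(n).
$$

Comparison with (A.6) shows that, for every $t<T$,

$$
\mathcal I_t(a,h):=\int_0^t\Big[(R-1)\big(\tfrac12a^2x^2-ax(x+h_1)\big)-\tfrac12|h|^2\Big]ds\le0. \tag{A.9}
$$

**Step 3: Violation of (A.9).** Assume (4.2), so that $c_*>0$. The equation $\mathcal R(P_\infty)=0$ can be rewritten as

$$
2b_*P_\infty=c_*+\beta^2P_\infty^2+wP_\infty .
$$

The right side exceeds $2\beta\sqrt{c_*}P_\infty$. Hence $b_*>\beta\sqrt{c_*}$. Now take

$$
x_s=\sinh(Ds),\qquad y=\frac{x'-b_*x}\beta,\qquad
h=-(R-1)a_\infty x\,(1,0,0)+y\,\big(\rho,\sqrt{1-\rho^2},0\big).
$$

Then $x'=-\alpha x+Bh$, and

$$
\begin{aligned}
\mathcal I_t(a_\infty,h)&=\frac12\int_0^t(c_*x^2-y^2)\,ds
=\frac1{2\beta^2}\Big(b_*x_t^2-\int_0^t(x'^2+D^2x^2)\,ds\Big)\\
&=\frac{x_t^2}{2\beta^2}\big(b_*-D\coth(Dt)\big).
\end{aligned}
$$

This is positive exactly when $t>T_c$, which proves the case $T>T_c$ of (iii).

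Fix such a $t$ and this $h$. As $T\to\infty$, $a^{\rm CS}\to a_\infty$ uniformly on $[0,t]$. Choose $T_0>t$ so that $\mathcal I_t(a^{\rm CS},h)>0$ for all $T>T_0$. This proves (ii).

**Step 4: The case $T<T_c$.** We have

$$
T_c=\int_0^\infty\frac{dy}{\beta^2y^2+2b_*y+c_*}.
$$

For small $\iota>0$, the equation

$$
-\tilde P'=\beta^2\tilde P^2+2b_*\tilde P+c_*+\iota,\qquad\tilde P(T)=0,
$$

therefore has a nonnegative solution on $[0,T]$. Put $v=-\tilde Pm^2/(2(R-1))\le0$.

Then $f(\kappa,v)\ge f(\kappa,0)$. The other terms of $\mathcal N^{\vartheta,\kappa}[v]$ form a quadratic in $m$ with bounded coefficients and leading coefficient $\iota/(2(R-1))$. The residual is bounded below, so Theorem 2.2(c) gives $\mathrm{CE}>0$. ∎

### Proof of Theorem 4.4

Let $a^0$ be the slope of $\vartheta_1^{u_0}$. It equals $a^{\rm CS}$ for $w=\delta$. By the choice of $T_0$, there are $t<T$ and $h$ with $\mathcal I_t(a^0,h)>0$.

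Suppose that an affine rule has positive certainty equivalent for some $\varphi<1$. Then $\mathcal I_t(a,h)\le0$ by (A.9). The functional $\mathcal I_t(a,h)$ is continuous in $ax\in L^2(0,t)$, and $x_s^2\le Cs$. Hence

$$
\int_0^T(a-a^0)^2s\,ds\ge c_1>0,
$$

where $c_1$ depends on neither the rule nor $\varphi$. Under $\mathbb Q^{u_0}$, the variance of $m_s$ is at least a constant multiple of $s$. It follows that

$$
\frac14\,\mathbb E^{u_0}\int_0^Te^{-\delta s}|\vartheta-\vartheta^{u_0}|^2ds\ge c_2>0. \tag{A.10}
$$

Let $Y$ be a subsolution with $Y_T\le\log X_T$. Since $p<0$, we have $f(c,y)\le\delta(\log c-y)$, so $Y$ is also a subsolution for unit EIS. Apply (A.3) for unit EIS with $v=u_0$. The $f$-terms equal $\delta\Delta$, and so

$$
0\ge e^{-\delta T}\Delta_T\ge\Delta_0+\frac14\int_0^Te^{-\delta s}|\vartheta-\vartheta^{u_0}|^2ds+\frac\nu4\int_0^T|e^{-\delta s}\zeta|^2ds+\int_0^Te^{-\delta s}\zeta\cdot dW^{u_0}.
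$$

By (A.1) and (A.10), $Y_0\le u_0(0,m_0)-c_2$.

Theorem 5.3(i), whose proof does not use the present theorem, shows that $u^*\to u_0(0,m_0)$ as $\varphi\to1$. We may therefore take $c_0=c_2/2$. At $\varphi=1$, the strategy generated by $u_0$ has an affine exposure and is optimal. ∎

### Proof of Theorem 5.1

**Step 1: Existence.** Expanding (5.1) gives

$$
\mathcal M_g[v]=\mathcal Lv-\frac g2|z^v|^2-\big(\nu\eta+(\Gamma-gI)z^{\rm CS}\big)\cdot z^v+r+\frac{|\eta|^2}{2R}+\tfrac12(z^{\rm CS})^\top(\Gamma-gI)z^{\rm CS}. \tag{A.11}
$$

The Hessian of $Q$ thus solves a Riccati equation with

$$
C_1=gBB^\top,\qquad C_0=\eta'^\top\eta'/R+GB(\Gamma-gI)B^\top G.
$$

Both matrices are positive semidefinite if $0<g\le\Gamma_-$. This proves (i).

Whenever $U_g$ is defined, its gradient is a weighted average of the gradients $\nabla Q(t,m;s)$. Hence $U_g$ is regular. Also $U_g(T,\cdot)=0$.

**Step 2: The residual.** By (A.11), $-ge^{-gv}\mathcal M_g[v]=\mathcal K(e^{-gv})$ for a linear parabolic operator $\mathcal K$. In particular $\mathcal K(e^{-gQ})=0$. Write $U=U_g$. Differentiating (5.2) yields

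$$
\mathcal K(e^{-gU})-\big(k\varphi\delta+(1-k)w\big)e^{-gU}+w^{1-k}\delta^{k\varphi}=0 .
$$

Divide by $-ge^{-gU}$ and put $y=\varepsilon^{-1}\log(\kappa^U/w)$. The result is

$$
\mathcal N[U]=\tfrac12(z^U-z^{\rm CS})^\top(gI-\Gamma)(z^U-z^{\rm CS})+w\Big(\frac{e^{gy}-1}g-\frac{e^{\varepsilon y}-1}\varepsilon\Big). \tag{A.12}
$$

The vector $z^U-z^{\rm CS}$ lies in the range of $B^\top$, and $g\mapsto(e^{gy}-1)/g$ is nondecreasing. Both terms are therefore nonpositive in case (ii) and nonnegative in case (iii). Theorem 2.2(a) and (c) complete the proof. ∎

### Proof of Theorem 5.2

Write $z=z^{\rm CS}$. Differentiation gives $z^{\tilde u}=Sz$ and

$$
\mathcal L\tilde u=S\mathcal Lu^{\rm CS}+(1-S)\Lambda'-\tfrac\nu2S(1-S)|z|^2,
$$

$$
H(m,Sz)=SH(m,z)+(1-S)H(m,0)+\tfrac12S(1-S)z^\top\Gamma z .
$$

Moreover, $\tilde u\le Su^{\rm CS}+(1-S)\Lambda$, and $F^w$ is affine and decreasing. The function $\Lambda$ solves the same differential equation as $\Lambda_0$. Since $\Gamma\ge\nu I$, we conclude that

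$$
\mathcal N^w[\tilde u]\ge S\mathcal N^w[u^{\rm CS}]+(1-S)\mathcal N^w[\Lambda]=(1-S)\frac{|\eta|^2}{2R}\ge0. \tag{A.13}
$$

Thus $\mathcal N[\tilde u]\ge-\mathcal E[\tilde u]$. By Proposition 3.1,

$$
\Lambda_0-\nu^{-1}\log2\le\tilde u\le\Lambda, \tag{A.14}
$$

so $\mathcal E[\tilde u]$ is bounded. Finally, $\tilde u$ is regular and $\tilde u(T,\cdot)\le0$. Theorem 2.2(c) applies. ∎

### Proof of Theorem 5.3

The proof has six steps. For functions of $(t,m)$, the symbol $\mathcal O(\varepsilon^j)$ denotes a bound $C|\varepsilon|^j(1+|m|)^C$, uniform in $t$ and in small $|\varepsilon|$. The coefficient equations below depend smoothly on $(\varepsilon,\omega(t))$, so all constants depend on $\omega$ only through a bound for $\sup|\omega|$.

**Step 1: Formal expansions.** The linearization of the unit-EIS operator at $u_0$ is

$$
\mathcal Dv=\mathcal Lv-(\nu\eta+\Gamma z^{u_0})\cdot z^v-\delta v .
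$$

For a polynomial source $v$, the unique polynomial solution of $\mathcal Dy=-v$, $y(T,\cdot)=0$, is $\mathcal Gv$. We have

$$
F(v)=-\delta-\delta\sum_{i\ge1}\frac{\varepsilon^{i-1}}{i!}(v-\log\delta)^i .
$$

Put $\bar u=u_0+\varepsilon u_1+\varepsilon^2u_2+\varepsilon^3u_3$. For $1\le j\le3$, the coefficient of $\varepsilon^j$ in $\mathcal N[\bar u]$ is $\mathcal Du_j$ plus a polynomial determined by $u_0,\dots,u_{j-1}$. Choose the polynomials $u_j$ recursively, vanishing at $T$, so that these coefficients are zero. In particular,

$$
u_1=-\tfrac\delta2\,\mathcal G[(u_0-\log\delta)^2].
$$

In (3.1) we now have $\ell=\varepsilon(v-\log\delta-\omega)$. The coefficients of $u^{\rm CS}$ and their time derivatives are smooth in $\varepsilon$. The first-order term of $\mathcal E[v]$ is $\frac{\varepsilon\delta}2(v-\log\delta-\omega)^2$. Hence

$$
u^{\rm CS}=\bar u+\varepsilon\varrho+\mathcal O(\varepsilon^2), \tag{A.15}
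$$

and the same holds for gradients.

**Step 2: Expansion of $U_\varepsilon$.** At $g=\varepsilon=0$, equation (5.1) is linear, by (A.11). Smooth dependence on parameters shows that for $g=\varepsilon$ small, $Q$ exists and is smooth in $\varepsilon$, uniformly in $t\le s\le T$.

Let $\mathsf p_t$ be the probability measure on $[t,T]$ with density $\delta e^{-\delta(s-t)}$ and an atom of mass $e^{-\delta(T-t)}$ at $T$. Then

$$
-\varepsilon U_\varepsilon=\log\int e^{-\varepsilon\tilde Q}\,d\mathsf p_t,\qquad
\tilde Q=Q-\delta(s-t)+\mathbf 1_{\{s<T\}}\log\delta .
$$

The right side vanishes at $\varepsilon=0$. Each of its derivatives in $(\varepsilon,m)$ is a polynomial in averages of derivatives of $\varepsilon\tilde Q$, taken under the probability proportional to $e^{-\varepsilon\tilde Q}d\mathsf p_t$. These derivatives are therefore $\mathcal O(1)$, and at $\varepsilon=0$ they are polynomials in $m$. By Taylor's formula,

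$$
U_\varepsilon=U^{(0)}+\varepsilon U^{(1)}+\mathcal O(\varepsilon^2),
$$

together with space derivatives, where $U^{(0)}$ and $U^{(1)}$ are polynomials.

For $g=\varepsilon$, the last term of (A.12) vanishes. Compare powers of $\varepsilon$ in the time-integrated form of that equation. Order zero gives $\mathcal D(U^{(0)}-u_0)=0$, so $U^{(0)}=u_0$. The right side of (A.12) is then of second order, and order one gives $U^{(1)}=u_1$. Thus

$$
U_\varepsilon=\bar u+\mathcal O(\varepsilon^2), \tag{A.16}
$$

and the same holds for gradients.

**Step 3: Estimates for the guard.** We claim that $\tilde u-u^{\rm CS}$, its time derivative and its first two space derivatives are $\mathcal O(\varepsilon^j)$ for every $j$. We also claim that

$$
|\nabla\tilde u|\le C(1+|m|),\qquad\tilde\kappa\le C,\qquad-C\le\mathcal N[\tilde u]\le\mathcal O(1). \tag{A.17}
$$

For $\varepsilon<0$, we have $\tilde u=u^{\rm CS}\ge-C$. Thus $\ell$ is bounded above and $0\le\mathcal N[\tilde u]\le C\ell^2/|\varepsilon|$. The claims follow.

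For $\varepsilon>0$, we have

$$
\tilde u-u^{\rm CS}=-\nu^{-1}\log\big(1+e^{\nu(u^{\rm CS}-\Lambda)}\big),\qquad
u^{\rm CS}-\Lambda\le C_2(1+|m|^2)-\varepsilon^{-1/2}.
$$

Where $2C_2(1+|m|^2)\le\varepsilon^{-1/2}$, the difference $\tilde u-u^{\rm CS}$ and its derivatives are exponentially small in $\varepsilon^{-1/2}$. Elsewhere they are polynomially bounded in $m$, and $1\le\varepsilon^j(2C_2(1+|m|^2))^{2j}$. This proves the first claim.

By (A.14), the quantity $\ell$ associated with $\tilde u$ satisfies $|\ell|\le C\sqrt\varepsilon$. Hence $\tilde\kappa\le C$ and $0\le\mathcal E[\tilde u]\le C\ell^2/\varepsilon\le C$. Now (A.17) follows from (A.13), the first claim and $\nabla\tilde u=S\nabla u^{\rm CS}$.

**Step 4: From local residuals to welfare.** Let $\chi$ be a smooth cutoff equal to one on the unit ball and zero outside the ball of radius two. For $\psi_0\in\{0,\psi\}$ and a small fixed $\tau>0$, put

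$$
\Delta=\chi(|\varepsilon|^\tau m)\,(\bar u-\varepsilon^2\psi_0-u^{\rm CS}),\qquad y=\tilde u+\Delta,\qquad\mathcal B=\{|m|<|\varepsilon|^{-\tau}\}.
$$

The polynomial in parentheses has fixed degree. Its coefficients and their time derivatives are $O(|\varepsilon|)$. If $\tau$ is small enough, then

$$
|\Delta|+|\partial_t\Delta|+(1+|m|)|\nabla\Delta|+|D^2\Delta|\le C .
$$

By (A.17), the difference

$$
\mathcal N[y]-\mathcal N[\tilde u]=\mathcal L\Delta-(\nu\eta+\Gamma z^{\tilde u})\cdot z^\Delta-\tfrac12(z^\Delta)^\top\Gamma z^\Delta-\tilde\kappa\,\frac{e^{\varepsilon\Delta}-1}\varepsilon
$$

is then uniformly bounded.

Let $(\vartheta,\kappa)$ be $(\tilde\vartheta,\tilde\kappa)$ or $(\hat\vartheta,\hat\kappa)$. The quantities $\vartheta-\vartheta^y$, $\log(\kappa/\kappa^y)$ and $\kappa^y$ are uniformly bounded. By (2.4), both $\mathcal N[y]$ and $\mathcal N^{\vartheta,\kappa}[y]$ are $\mathcal O(1)$ and uniformly bounded below. Outside $\mathcal B$ we have $1\le|\varepsilon||m|^{1/\tau}$, so there they are $\mathcal O(\varepsilon^j)$ for every $j$.

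Under $\mathbb Q^y$ and $\mathbb Q^{y,\vartheta}$, the drift of $m$ has linear growth uniformly in $\varepsilon$. All moments of $m$ are thus uniformly bounded. Because the residual is uniformly bounded below, the logarithmic term in Theorem 2.2(c) is at most $C\,\mathbb E^{y,\vartheta}\int_0^T\mathcal N^{\vartheta,\kappa}[y]^-dt$.

Finally, $y(T,\cdot)$ is a nonpositive constant of order $O(\varepsilon^4)$. For the upper bounds we subtract this constant from $y$, which can only decrease the residuals. Theorem 2.2 now yields, for $j\le4$,

$$
\mathcal N[y]=\mathcal O(\varepsilon^j)\text{ on }\mathcal B\quad\Longrightarrow\quad u^*\le y(0,m_0)+O(|\varepsilon|^j), \tag{A.18}
$$

$$
\mathcal N^{\vartheta,\kappa}[y]=\mathcal O(\varepsilon^j)\text{ on }\mathcal B\quad\Longrightarrow\quad\log\mathrm{CE}(\vartheta,\kappa)=y(0,m_0)+O(|\varepsilon|^j). \tag{A.19}
$$

**Step 5: The rates.** On $\mathcal B$, Step 3 shows that $y$ equals $\bar u-\varepsilon^2\psi_0$ to every order, together with its derivatives. For small $\tau$, the product $\varepsilon y$ is bounded there, so the Taylor remainders of $F$ are polynomially bounded. Also $U_\varepsilon-\tilde u$ and its gradient are $\mathcal O(\varepsilon)$. For small $\tau$ and $|\varepsilon|$, the clipping is therefore inactive on $\mathcal B$.

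First take $\psi_0=0$. On $\mathcal B$, Step 1 and (A.16) give

$$
\mathcal N[y]=\mathcal O(\varepsilon^4),\qquad\hat\vartheta-\vartheta^y=\mathcal O(\varepsilon^2),\qquad\log(\hat\kappa/\kappa^y)=\mathcal O(\varepsilon^3).
$$

The last bracket in (2.4) is $O(x^2)$ for bounded $x$. Hence $\mathcal N^{\hat\vartheta,\hat\kappa}[y]=\mathcal O(\varepsilon^4)$. By (A.18) and (A.19),

$$
\bar u(0,m_0)-O(\varepsilon^4)\le\log\mathrm{CE}(\hat\vartheta,\hat\kappa)\le u^*\le\bar u(0,m_0)+O(\varepsilon^4).
$$

This proves (iii). Together with (A.15) and (A.16), it also proves (i).

Next take $\psi_0=\psi$. On $\mathcal B$,

$$
\mathcal N[y]=-\varepsilon^2\mathcal D\psi+\mathcal O(\varepsilon^3)=\varepsilon^2\frac{R\nu^2}2|\Pi z^\varrho|^2+\mathcal O(\varepsilon^3).
$$

By (A.15),

$$
\tilde\vartheta-\vartheta^y=-\varepsilon\nu\Pi z^\varrho+\mathcal O(\varepsilon^2),\qquad\log(\tilde\kappa/\kappa^y)=\mathcal O(\varepsilon^2).
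$$

The second-order terms cancel in (2.4), so $\mathcal N^{\tilde\vartheta,\tilde\kappa}[y]=\mathcal O(\varepsilon^3)$. By (A.19),

$$
\log\mathrm{CE}(\tilde\vartheta,\tilde\kappa)=\bar u(0,m_0)-\varepsilon^2\psi(0,m_0)+O(|\varepsilon|^3).
$$

This proves (ii).

**Step 6: Positivity of the constant.** In the insurer's model, the Hessian of $u_0$ is positive for $t<T$, by (4.1). Thus $\varrho(t,\cdot)$ is a quartic whose leading coefficient $c_4(t)$ is positive for $t<T$ and independent of $\omega$.

Under $\mathbb Q^{u_0}$, the variable $m_t$ is Gaussian with variance $s_t^2>0$ for $t>0$. Projection onto the third Hermite polynomial gives

$$
\mathbb E^{u_0}[\varrho_m(t,m_t)^2]\ge6\,(4c_4(t))^2s_t^6 .
$$

Since $|\Pi z^\varrho|^2=\beta^2\rho^2\varrho_m^2$, it follows that

$$
\psi(0,m_0)\ge48R\nu^2\beta^2\rho^2\int_0^Te^{-\delta t}c_4(t)^2s_t^6\,dt .
$$

The right side is independent of $\omega$ and is positive when $\rho\ne0$. ∎

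## References

[1] E. Bayraktar and E. Lawless, Infinite horizon optimal consumption: intertemporal hedging under Epstein–Zin preferences, arXiv:2606.02945 (2026).

[2] J. Y. Campbell, G. Chacko, J. Rodriguez and L. M. Viceira, Strategic asset allocation in a continuous-time VAR model, *J. Econom. Dynam. Control* 28 (2004), 2195–2214.

[3] J. Y. Campbell, Y. L. Chan and L. M. Viceira, A multivariate model of strategic asset allocation, *J. Financ. Econ.* 67 (2003), 41–80.

[4] J. Y. Campbell and R. J. Shiller, The dividend-price ratio and expectations of future dividends and discount factors, *Rev. Financ. Stud.* 1 (1988), 195–228.

[5] J. Y. Campbell and L. M. Viceira, Consumption and portfolio decisions when expected returns are time varying, *Quart. J. Econ.* 114 (1999), 433–495.

[6] S. Drapeau, G. Heyne and M. Kupper, Minimal supersolutions of convex BSDEs, *Ann. Probab.* 41 (2013), 3973–4001.

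[7] D. Duffie and L. G. Epstein, Stochastic differential utility, *Econometrica* 60 (1992), 353–394.

[8] Z. Feng, D. Tian and H. Zheng, Consumption-investment optimization with Epstein–Zin utility in unbounded non-Markovian markets, arXiv:2407.19995.

[9] P. Guasoni and S. Robertson, Portfolios and risk premia for the long run, *Ann. Appl. Probab.* 22 (2012), 239–284.

[10] P. Guasoni and G. Wang, Consumption in incomplete markets, *Finance Stoch.* 24 (2020), 383–422.

[11] J. Guo, J. Li and Q. Zhou, Robust optimal reinsurance, investment, and surplus allocation for Epstein–Zin preferences, arXiv:2605.18145 (2026).

[12] L. P. Hansen, J. C. Heaton and N. Li, Consumption strikes back? Measuring long-run risk, *J. Polit. Econ.* 116 (2008), 260–302.

[13] J. Kang, Z. Gou and N. Huang, Consumption and portfolio optimization solvable problems with recursive preferences, arXiv:2307.16365.

[14] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed., Springer, 1991.

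[15] L. Kogan and R. Uppal, Risk aversion and optimal portfolio policies in partial and general equilibrium economies, NBER Working Paper 8609 (2001).

[16] H. Kraft, T. Seiferling and F. T. Seifried, Optimal consumption and investment with Epstein–Zin recursive utility, *Finance Stoch.* 21 (2017), 187–226.

[17] H. Kraft, F. T. Seifried and M. Steffensen, Consumption-portfolio optimization with recursive utility in incomplete markets, *Finance Stoch.* 17 (2013), 161–196.

[18] P. J. Maenhout, Robust portfolio rules and asset pricing, *Rev. Financ. Stud.* 17 (2004), 951–983.

[19] A. Matoussi and H. Xing, Convex duality for Epstein–Zin stochastic differential utility, *Math. Finance* 28 (2018), 991–1019.

[20] W. Pohl, K. Schmedders and O. Wilms, Higher order effects in asset pricing models with long-run risks, *J. Finance* 73 (2018), 1061–1111.

[21] J. A. Wachter, Portfolio and consumption decisions under mean-reverting returns: an exact solution for complete markets, *J. Financ. Quant. Anal.* 37 (2002), 63–91.

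[22] H. Xing, Consumption–investment optimization with Epstein–Zin utility in incomplete markets, *Finance Stoch.* 21 (2017), 227–262.

[23] J. Yong and X. Y. Zhou, *Stochastic Controls: Hamiltonian Systems and HJB Equations*, Springer, 1999.

[24] T. Zariphopoulou, A solution approach to valuation with unhedgeable risks, *Finance Stoch.* 5 (2001), 61–82.
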